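# UNIFORM BOUNDS FOR VARIABLE METRIC CONJUGATE GRADIENT METHODS AND THE JORDAN FORM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1. Motivation.** In this paper we ask when a nonsingular linear system of order $N$,

$$A\underline x=\underline b,$$

can be solved by a short recursion whose error stays within a constant factor of the best available, whatever the initial guess. Barth and Manteuffel [BaMa94] showed that the biconjugate gradient (BCG) and quasi-minimal residual (QMR) methods minimize the error in the norm of a Hermitian positive definite (HPD) matrix, $B(\underline x_0)$, that depends on the initial guess. Any such variable metric method satisfies

$$\|\underline e_n\|\le \mathcal C(B(\underline x_0))^{1/2}\min_{\underline z\in\mathcal K_n(\underline r_0,A)}\|\underline e_0-\underline z\|.\tag{1.1}$$

They posed the problem of finding matrices and algorithms for which

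$$\mathcal C(B(\underline x_0))\le K,\qquad\forall\,\underline x_0.\tag{1.2}$$

We study (1.2) for a fixed matrix $A$, with $K$ allowed to depend on $A$. The results are expressed through two integers:

- $s(A)$ is the largest $s$ such that some eigenvalue has $s$ Jordan blocks of orders at least $1,2,\dots,s$.
- $t(A)$ is the largest $t\ge0$ such that some eigenvalue has $t$ Jordan blocks of orders at least $2,4,\dots,2t$.

We assume exact arithmetic and no look-ahead. A recursion is required to hold through the step at which it terminates, as the Lanczos recursion does.

Section 2 reviews variable metric methods and introduces limits of Krylov subspaces. Section 3 contains the lower bounds. These apply to the errors themselves, so they cannot be avoided by rescaling the metric or by sharpening (1.1).

In Section 4 we obtain a variable metric counterpart of the Faber–Manteuffel theorem. A multiple recursion with $t$ auxiliary vectors can achieve (1.2) if and only if $t\ge t(A)$.

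Section 5 treats single recursions. The least number of terms that can achieve (1.2) is either $s(A)+1$ or $s(A)+2$. For BCG, and for QMR with its standard metric, the answer is exact. The left starting vector can be chosen, as a function of $\underline x_0$, to achieve (1.2) if and only if

- every defective eigenvalue has a single Jordan block, or
- only one eigenvalue is defective, and its largest Jordan block has order two.

In the first case a random left starting vector succeeds with high probability, uniformly in $\underline x_0$. The smallest matrices for which every choice fails have order four. We close with a summary.

**1.2. Notation.** The following symbols are used below.

| Symbol | Meaning |
|---|---|
| $\underline x,\underline p,\dots$ | Vectors. $\underline\epsilon_1,\underline\epsilon_2,\dots$ are the canonical basis vectors. |
| $\underline e_n,\ \underline r_n$ | Error and residual at step $n$. |
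| $\mathcal K_n=\mathcal K_n(\underline r_0,A)$ | $\mathrm{sp}\{\underline r_0,A\underline r_0,\dots,A^{n-1}\underline r_0\}$. |
| $d=d(\underline r_0,A)$ | Dimension of the largest of these subspaces. |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean (spectral) norm and Frobenius norm. |
| $\mathcal C(M)$ | Ratio of the extreme singular values of a matrix of full column rank. |
| $\Sigma(A)$ | Spectrum of $A$. |
| $\nu_j(\mu)$ | Number of Jordan blocks of $A$ with eigenvalue $\mu$ and order greater than $j$. |

Scalars are complex. An eigenvalue is defective if it has a Jordan block of order greater than one.

## 2. A framework for uniform bounds.

**2.1. Variable metric conjugate gradient methods.** A *chain* of length $d$ is a sequence of subspaces $\mathcal U=(\mathcal U_1\subset\cdots\subset\mathcal U_d)$ with $\dim\mathcal U_n=n$. A matrix $P=[\underline p_0,\dots,\underline p_{d-1}]$ is an *ascending basis* of the chain if its first $n$ columns span $\mathcal U_n$ for every $n$.

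Let $\underline r_0\ne\underline 0$, let $B$ be HPD, and let $P$ be a $B$-orthonormal ascending basis of the Krylov chain $(\mathcal K_1,\dots,\mathcal K_d)$. Since $\underline e_0=A^{-1}\underline r_0\in\mathcal K_d$, we can write $\underline e_0=\sum\alpha_j\underline p_j$. The iterates that minimize $\|\underline e_n\|_B$ are then

$$\underline x_{n+1}=\underline x_n+\alpha_n\underline p_n.\tag{2.1}$$

Only the restriction of the inner product to $\mathcal K_d$ matters, and we extend it to $\mathbb C^N$ without increasing its condition number. Choosing a metric is therefore the same as choosing an ascending basis, and

$$\mathcal C(B)=\mathcal C(P)^2.\tag{2.2}$$

**Definition 2.1:** A *method* for $A$ is any rule that assigns a metric $B(\underline x_0)$ to each initial guess. It is *bounded* if (1.2) holds for some $K$. It is *quasi-optimal* if there is a $K$ such that

$$\|\underline e_n\|\le K\min_{\underline z\in\mathcal K_n}\|\underline e_0-\underline z\|,\qquad\forall\,\underline x_0,\quad 0\le n\le d.$$

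By (1.1), a bounded method is quasi-optimal. The rule need not be continuous or computable, and it may use full knowledge of $A$.

**2.2. Short recursions.** Write $AP=PH$, where $H$ is an upper Hessenberg matrix with rows and columns numbered $0,\dots,d-1$.

**Definition 2.2:** A method has an *$(s+2)$-term recursion* if, for every $\underline x_0$, $H_{kn}=0$ whenever $n-k>s$. It has *rank at most $t$* if, for every $\underline x_0$ and every $n$, the block of $H$ in rows $0,\dots,n-1$ and columns $n,\dots,d-1$ has rank at most $t$.

Both properties are unaffected by rescaling the columns of $P$. The second is the quasiseparable structure of [EiGo99]. It holds for every multiple recursion with $t$ auxiliary vectors,

$$\begin{aligned}\eta_{n+1}\underline p_{n+1}&=A\underline p_n-\sigma_n\underline p_n-Z_n\underline\beta_n,\\ Z_{n+1}&=Z_n\Gamma_n+\underline p_n\underline\gamma_n^T,\end{aligned}\qquad n=0,\dots,d-1,\tag{2.3}$$

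where $Z_n\in\mathbb C^{N\times t}$, $Z_0=0$ and $\underline p_d=\underline 0$. Indeed, for $m\ge n$, the part of $A\underline p_m$ along $\underline p_0,\dots,\underline p_{n-1}$ is $Z_n\Gamma_n\cdots\Gamma_{m-1}\underline\beta_m$.

For a fixed metric, Faber and Manteuffel [FaMa84] proved that an $(s+2)$-term recursion requires, apart from cases of small minimal polynomial degree, that $A$ be $B$-normal($s$); see also [LiSt08]. Sufficient conditions for multiple recursions in a fixed metric were given in [BaMa00]. For the Lanczos process, Joubert [Jo92] studied the generic absence of breakdown, and Greenbaum [Gr98] studied which three-term recursions can be produced by a choice of left starting vector. The new issue in (1.2) is uniformity over all $\underline x_0$.

Let $c\in\{1,2\}$. Since $\nu_j(\mu)$ is nonincreasing in $j$, the eigenvalue $\mu$ has $m$ blocks of orders at least $c,2c,\dots,mc$ exactly when $\nu_j(\mu)\ge m-\lfloor j/c\rfloor$ for all $j\ge0$. It follows that

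$$s(A)=\max_{\mu\in\Sigma(A)}\min_{j\ge0}\big(\nu_j(\mu)+j\big),\qquad t(A)=\max_{\mu\in\Sigma(A)}\min_{j\ge0}\big(\nu_j(\mu)+\lfloor j/2\rfloor\big).\tag{2.4}$$

**2.3. Limits of Krylov subspaces.** The chains of length $d$ form a projective variety, which is compact. A sequence of chains converges if suitable orthonormal ascending bases converge.

Denote by $\mathcal X_d$ the closure of the set of Krylov chains with $d(\underline r_0,A)=d$. Closures of this kind occur in the theory of Hessenberg varieties [DPS92]. A limit chain need not be a Krylov chain, but its last member is invariant under $A$.

LEMMA 2.1. *If $\mathcal U\in\mathcal X_d$, then every eigenvalue of the restriction of $A$ to $\mathcal U_d$ has geometric multiplicity at most $s(A)$.*

*Proof:* Let $J=A-\mu I$ and $j\ge0$. The restriction of $A$ to a maximal Krylov subspace has only one Jordan block per eigenvalue, so $\dim J^j\mathcal K_d\ge d-j$. Hence $\dim(\mathcal K_d\cap\operatorname{ran}J^j)\ge d-j$. This is a closed condition, and so it also holds for $\mathcal U_d$.

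Let $\mathcal E=\mathcal U_d\cap\ker J$. Then $\mathcal E\cap\operatorname{ran}J^j$ has codimension at most $j$ in $\mathcal E$. It lies in $\ker J\cap\operatorname{ran}J^j$, which has dimension $\nu_j(\mu)$. Thus $\dim\mathcal E\le\nu_j(\mu)+j$, and (2.4) gives the result. □

Given left starting vectors $W=[\underline w_0,\dots,\underline w_{s-1}]$, define

$$\underline y_{as+b}=(A^*)^a\underline w_b\quad(a\ge0,\ 0\le b<s),\qquad Y_n=[\underline y_0,\dots,\underline y_{n-1}].\tag{2.5}$$

For an invariant subspace, the next lemma is a special case of Rosenbrock's theorem on controllability indices [Ro70]. For a Krylov subspace and $s=1$, it expresses the generic absence of breakdown. We need it for arbitrary subspaces. In this lemma $A$ may be singular.

LEMMA 2.2. *Let $\mathcal M$ be an invariant subspace on which every eigenvalue of $A$ has geometric multiplicity at most $s$. Let $U$ have $n$ independent columns, all in $\mathcal M$. Then $\det(Y_n^*U)$ is a nonzero polynomial in the entries of $\bar W$.*

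*Proof:* Let $k\le n$ be the largest integer such that $Y_k^*U$ has rank $k$ for some $W$, and suppose that $k<n$. Such $W$ form a dense open set. So do the $W$ for which $W^*$ annihilates no eigenvector in $\mathcal M$. Choose $W$ in both sets.

Write $k=as+b$ with $0\le b<s$. Replace $\underline w_b$ by $\underline w_b+\theta\underline v$, where $\theta$ is real and $\underline v$ is arbitrary, and let $M(\theta)$ be the resulting matrix $Y_{k+1}^*U$. For small $\theta$ its first $k$ rows are independent. By the choice of $k$, its last row depends on them. Thus there is a smooth vector $\underline c(\theta)=(c_0,\dots,c_k)^T$, with $c_k=1$, such that

$$\underline c(\theta)^TM(\theta)=\underline 0^T.$$

Since $k<n$, we have $M(0)\underline\xi=\underline 0$ for some $\underline\xi\ne\underline 0$. Set $\underline u=U\underline\xi$. Differentiating at $\theta=0$ and multiplying by $\underline\xi$ yields

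$$\underline v^*\pi(A)\underline u=0,\qquad\pi(z)=\sum_{i=0}^ac_{is+b}(0)\,z^i.$$

Neither $\pi$ nor $\underline u$ depends on $\underline v$, so $\pi(A)\underline u=\underline 0$. Now $\pi$ is monic of degree $a$ and $\underline u\ne\underline 0$. Therefore $a\ge1$, and $\mathrm{sp}\{\underline u,\dots,A^{a-1}\underline u\}$ is a nonzero invariant subspace of $\mathcal M$. Since $Y_k^*\underline u=\underline 0$, this subspace is annihilated by $W^*$. It contains an eigenvector, which contradicts the choice of $W$. □

## 3. Lower bounds.

**3.1. Chains of invariant subspaces.** Near a chain of invariant subspaces, the optimal error drops sharply at every step. A quasi-optimal method then has little freedom in choosing its direction vectors.

LEMMA 3.1. *Suppose that every member of $\mathcal U\in\mathcal X_d$ is invariant under $A$. If some quasi-optimal method has an $(s+2)$-term recursion, or has rank at most $t$, then $\mathcal U$ has an ascending basis $P$ for which the upper triangular matrix $H$ in $AP=PH$ has the corresponding property in Definition 2.2.*

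*Proof:* Take a sequence of initial residuals whose Krylov chains converge to $\mathcal U$, with orthonormal ascending bases $Q_k\to Q$. The Hessenberg matrices $T_k=Q_k^*AQ_k$ converge to a nonsingular upper triangular matrix. We omit the index $k$ from vectors and scalars.

Write $\underline e_0=Q_k\underline\xi$, and let

$$m_n=\operatorname{dist}(\underline e_0,\mathcal K_n)=\|(\xi_n,\dots,\xi_{d-1})\|.$$

Then $m_d=0$. For $n<d$ we have $m_n>0$, since $\underline e_0\in\mathcal K_n$ would make $\mathcal K_n$ invariant.

Only the first entry of $T_k\underline\xi$ is nonzero. Hence, for $n\le d-2$, the trailing principal block of $T_k$ that begins in row $n+1$ maps $(\xi_{n+1},\dots,\xi_{d-1})^T$ to a vector of norm $|(T_k)_{n+1,n}\,\xi_n|$. The inverses of these blocks are bounded, and $(T_k)_{n+1,n}\to0$. It follows that

$$m_{n+1}/m_n\to0,\qquad 0\le n<d.\tag{3.1}$$

By (2.1), $\underline z_n=\underline e_n-\underline e_{n+1}$ is a multiple of the direction vector $\underline p_n$. Since $\underline e_n-\underline e_0\in\mathcal K_n$, quasi-optimality and (3.1) give, for large $k$,

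$$\|\underline z_n\|\le2Km_n,\qquad\operatorname{dist}(\underline z_n,\mathcal K_n)\ge m_n-Km_{n+1}\ge m_n/2.$$

The matrix with columns $\underline z_n/m_n$ therefore equals $Q_kR_k$, where $R_k$ is upper triangular, has bounded entries, and has diagonal entries of modulus at least $1/2$. Along a subsequence, $R_k$ converges to a nonsingular $R$.

The matrices $R_k^{-1}T_kR_k$ have the assumed property, and both properties are preserved under limits. Thus $P=QR$ is the required basis. □

**3.2. Construction of the examples.** We now build limit chains on which $A$ has a long-range coupling that no change of ascending basis can remove.

LEMMA 3.2. *Let $\mu\in\Sigma(A)$ and $J=A-\mu I$.*

*(a) If $t\ge1$ and $\mu$ has $t$ Jordan blocks of orders at least $2t,2t-2,\dots,2$, there is a $\mathcal U\in\mathcal X_{2t}$ with $J\mathcal U_t=\{\underline 0\}$ and $J\mathcal U_{2t}=\mathcal U_t$.*

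*(b) If $d\ge2$ and $\mu$ has $d-1$ Jordan blocks of orders at least $d,d-2,d-3,\dots,1$, there is a $\mathcal U\in\mathcal X_d$ with $J\mathcal U_{d-1}=\{\underline 0\}$ and $J\mathcal U_d=\mathcal U_1$.*

*Proof:* In case (a) let $d=2t$. Let $S$ be the shift of order $d$, with $S\underline\epsilon_1=\underline 0$ and $S\underline\epsilon_{k+1}=\underline\epsilon_k$. For $h>0$, define a diagonal matrix $D_h$ and an index set $\mathcal I$ by

$$\begin{array}{lll}\text{(a)}&D_h=\operatorname{diag}(h^{-1},h,h^{-1},h,\dots,h^{-1},h),&\mathcal I=\{1,3,\dots,d-1\},\\[2pt]\text{(b)}&D_h=\operatorname{diag}(h^{-1},h,1,\dots,1),&\mathcal I=\{1,\dots,d\}\setminus\{2\}.\end{array}$$

Set $S_h=h^2D_hSD_h^{-1}$. As $h\to0$, this matrix converges to

$$S_0=\sum_{k\notin\mathcal I}\underline\epsilon_{k-1}\underline\epsilon_k^T.$$

By hypothesis, we can assign to each $k\in\mathcal I$ its own Jordan block, of order at least $d+1-k$. Choose its basis vectors so that $J\underline u_{k,1}=\underline 0$ and $J\underline u_{k,i+1}=\underline u_{k,i}$. For $h\ge0$, define

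$$\Phi_h\underline\xi=\sum_{k\in\mathcal I}\ \sum_{i=1}^{d+1-k}(S_h^{i-1}\underline\xi)_k\,\underline u_{k,i}.$$

Row $k$ of $S_h^{d+1-k}$ is zero, and so $J\Phi_h=\Phi_hS_h$.

The map $\Phi_0$ is injective. For $k\in\mathcal I$, the coefficient of $\underline u_{k,1}$ in $\Phi_0\underline\xi$ is $\xi_k$. For $k\notin\mathcal I$, the coefficient of $\underline u_{k-1,2}$ is $\xi_k$. Since $\Phi_h\to\Phi_0$, the map $\Phi_h$ is also injective for small $h$.

Apply Lemma 2.2 to $S^*$, with $s=1$, and to all coordinate subspaces. This gives a vector $\underline y$ such that, for every $n\le d$, all minors of order $n$ of $[\underline y,S\underline y,\dots,S^{n-1}\underline y]$ are nonzero. Take $\underline r_0=\Phi_hD_h\underline y$. Then $d(\underline r_0,A)=d$, and

$$\mathcal K_n(\underline r_0,A)=\Phi_hD_h\,\mathcal K_n(\underline y,S).$$

The subspace $\mathcal K_{|\mathcal I|}(\underline y,S)$ is a graph over the coordinates in $\mathcal I$. The matrix $D_h$ shrinks the other coordinates, relative to these, by a factor of $h$ or less. Hence

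$$D_h\mathcal K_{|\mathcal I|}(\underline y,S)\ \to\ \mathrm{sp}\{\underline\epsilon_k:k\in\mathcal I\}=\ker S_0.$$

In case (a), this limit is also $\operatorname{ran}S_0$. In case (b), we have $D_h\mathcal K_1(\underline y,S)\to\mathrm{sp}\{\underline\epsilon_1\}=\operatorname{ran}S_0$.

Let $h\to0$ along a sequence for which the whole chain converges. Since $J\Phi_0=\Phi_0S_0$, the limit has the stated properties. □

THEOREM 3.3. *Let $A$ be nonsingular.*

*(a) If a quasi-optimal method has rank at most $t$, then $t\ge t(A)$.*

*(b) Let $s\ge0$. If some eigenvalue has $s+1$ Jordan blocks of orders at least $s+2,s,s-1,\dots,1$, then no quasi-optimal method has an $(s+2)$-term recursion. This is the case whenever $s(A)\ge s+2$.*

*(c) If $A$ has two distinct defective eigenvalues, and one of them has more than one Jordan block, then no quasi-optimal method has a three-term recursion.*

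*Proof:* Each member of a chain in Lemma 3.2 either lies in $\ker J$ or contains $J\mathcal U_d$. All members are therefore invariant, and Lemma 3.1 applies.

For (a), we may assume that $t(A)\ge1$, and we use Lemma 3.2(a) with $t(A)$ blocks. In every ascending basis,

$$H-\mu I=\begin{bmatrix}0&C\\0&0\end{bmatrix},$$

where $C$ is nonsingular of order $t(A)$. Thus $t\ge t(A)$.

For (b), use Lemma 3.2(b) with $d=s+2$. In every ascending basis, $J\underline p_{s+1}$ is a nonzero multiple of $\underline p_0$. Thus $H_{0,s+1}\ne0$.

For (c), there are eigenvalues $\lambda\ne\mu$ and independent vectors with

$$(A-\lambda I)\underline u_2=\underline u_1,\qquad(A-\mu I)\underline g_2=\underline g_1,$$

where $\underline u_1$ is an eigenvector for $\lambda$, and $\underline g_1$ and $\underline f$ are eigenvectors for $\mu$. Let $q(z)=(z-\lambda)(z-\mu)$, and take

$$\underline r_0=\underline u_1+h\underline f+h^2\underline g_2+h^3\underline u_2.$$

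Then $d=4$, $\mathcal K_4=\mathrm{sp}\{\underline u_1,\underline u_2,\underline f+h\underline g_2,\underline g_1\}$, and

$$(A-\lambda I)\underline r_0=h(\mu-\lambda)\underline f+O(h^2),\qquad q(A)\underline r_0=h^2(\mu-\lambda)\underline g_1+O(h^3).$$

As $h\to0$, the Krylov chain converges to the chain with ascending basis $[\underline u_1,\underline f,\underline g_1,\underline u_2]$, whose members are invariant.

The matrix $q(A)$ annihilates the first three of these vectors and maps the fourth to $(\lambda-\mu)\underline u_1$. Hence $q(H)_{0,3}\ne0$ in every ascending basis. A three-term recursion would make $H$ upper bidiagonal in some such basis, by Lemma 3.1. But then $q(H)_{0,3}=0$. □

The smallest instance of (b) with $s=1$ is

$$A=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&0\\0&0&0&1\end{bmatrix},\qquad\underline r_0=\begin{pmatrix}1\\h^2\\h^4\\h^3\end{pmatrix}.\tag{3.2}$$

As $h\to0$, the Krylov chain tends to the chain with ascending basis $[\underline\epsilon_1,\underline\epsilon_4,\underline\epsilon_2]$. However the left starting vector is chosen, BCG either breaks down or produces an error that exceeds the optimal one by a factor tending to infinity.

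We remark that [FaMa84] places no condition on the last column of $H$. Parts (a) and (b) remain true under that convention if $A$ has at least two distinct eigenvalues. To see this, add to $\underline r_0$ a vanishingly small multiple of an eigenvector for another eigenvalue. This extends $\mathcal U$ to a chain of invariant subspaces in $\mathcal X_{d+1}$, and the proof of Lemma 3.1 applies to the first $d$ columns.

## 4. Multiple recursions.

In this section we show that the bound in Theorem 3.3(a) is attained. Let $\ell$ be the number of distinct eigenvalues of $A$, let $\gamma$ be the least distance between two of them, and set $\delta=\gamma/(6\ell)$. If $\ell=1$, set $\delta=1$. Fix a matrix $X$ such that

$$X^{-1}AX=\bigoplus_{\mu\in\Sigma(A)}(\mu I+\delta J_\mu),\tag{4.1}$$

where each $J_\mu$ is a nilpotent Jordan matrix with entries zero and one.

The first lemma uses the fact that a shifted matrix is Hermitian up to a term of at most half its order in rank. This is a case of the inertia criterion in [DPRV19], and we include the short argument.

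LEMMA 4.1. *Let $t=t(A)$. For every $\underline r_0\ne\underline 0$ there is a matrix $\Phi$ of full column rank, with $\underline r_0$ in its range and $\mathcal C(\Phi)\le2\,\mathcal C(X)$, such that*

$$A\Phi=\Phi(\Lambda+FG^*),$$

*where $\Lambda$ is diagonal and $F$ and $G$ have $t$ columns.*

*Proof:* We work in the coordinates of (4.1). For each $\mu$, use (2.4) to choose $j$ with $\nu_j(\mu)+\lfloor j/2\rfloor\le t$. Let $\mathcal M_\mu$ be the orthogonal sum of

- the spaces of the Jordan blocks of $\mu$ of order greater than $j$, and
- the maximal Krylov subspace generated by the component of $X^{-1}\underline r_0$ in the remaining blocks of $\mu$.

The last subspace has dimension $k\le j$. The sum $\mathcal M=\bigoplus\mathcal M_\mu$ is invariant and contains $X^{-1}\underline r_0$.

We claim that, on $\mathcal M_\mu$,

$$J_\mu=N_\mu+E_\mu,\qquad N_\mu\text{ normal},\quad\operatorname{rank}E_\mu\le t,\quad\|E_\mu\|\le2.\tag{4.2}$$

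Each long Jordan block differs from a cyclic shift by a matrix of rank one and norm one. On the last subspace, $J_\mu$ acts as a contraction $C_1+iC_2$ of order $k$, with $C_1$ and $C_2$ Hermitian. Let $c$ be a median eigenvalue of $C_2$. Then

$$C_2-cI=G_+G_+^*-G_-G_-^*,$$

where $G_+$ and $G_-$ have $\lfloor k/2\rfloor$ columns, $G_+^*G_-=0$, and $\|G_+\|^2+\|G_-\|^2\le2$. The matrix $E=i(G_++G_-)(G_+-G_-)^*$ has rank at most $\lfloor k/2\rfloor$ and norm at most two. Moreover,

$$C_1+iC_2-E=icI+C_1-i(G_-G_+^*-G_+G_-^*)$$

is a shifted Hermitian matrix, and so is normal. This proves (4.2).

Factor $E_\mu=F_\mu G_\mu^*$, where both factors have $t$ columns and norm at most $\sqrt2$. Next we combine the corrections for different eigenvalues without adding their ranks. Define a block matrix $S$ on $\mathcal M$ by $S_{\mu\mu}=I$ and

$$S_{\mu\lambda}(\lambda I+\delta J_\lambda)-(\mu I+\delta N_\mu)S_{\mu\lambda}=\delta F_\mu G_\lambda^*,\qquad\mu\ne\lambda.\tag{4.3}$$

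Since $\|N_\mu\|\le3$, the operator on the left differs from multiplication by $\lambda-\mu$ by at most $4\delta$ in norm. Thus (4.3) has a solution, and

$$\|S_{\mu\lambda}\|\le\frac{2\delta}{\gamma-4\delta}=\frac1{3\ell-2}.$$

It follows that $\|S-I\|\le1/3$ and $\mathcal C(S)\le2$.

By (4.2), the equation in (4.3) also holds for $\mu=\lambda$. Let $\tilde A$ be the restriction of (4.1) to $\mathcal M$, and let $\Lambda=\bigoplus(\mu I+\delta N_\mu)$. Then $S\tilde A-\Lambda S$ has rank at most $t$, and so does $S\tilde AS^{-1}-\Lambda$. Finally, let $U$ be an orthonormal basis of $\mathcal M$ consisting of eigenvectors of the normal operator $\Lambda$, and take $\Phi=XS^{-1}U$. □

The second lemma selects pivot rows. It uses the nested volume sampling that Shah and Urschel [ShUr26] introduced to control growth in Gaussian elimination. Partial pivoting could be used instead, at the price of a bound exponential in $d$.

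LEMMA 4.2. *Let $Q$ have $d$ orthonormal columns. There is a unit upper triangular matrix $R$, with $\mathcal C(R)\le d(d+1)/2$, such that $d$ rows of $QR$, suitably ordered, form a nonsingular lower triangular matrix.*

*Proof:* Write $[n]=\{1,\dots,n\}$, and let $Q[I,T]$ be the minor with rows $I$ and columns $T$. By the Cauchy–Binet formula, $\sum_I|Q[I,T]|^2=1$ for every $T$.

Lyons [Ly03] proved that the determinantal measures of two nested subspaces can be coupled so that the random sets are nested. Applying this to the spans of the leading columns of $Q$, and joining successive couplings, gives random sets $I_1\subset\cdots\subset I_d$ with $|I_n|=n$ and

$$\operatorname{Prob}(I_n=I)=|Q[I,[n]]|^2.$$

Order the rows in $I_d$ as they enter these sets. The resulting square matrix has nonzero leading minors, so it factors as $LR^{-1}$, with $L$ lower triangular and $R$ unit upper triangular. For $k<n$, Cramer's rule gives

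$$|R_{kn}|=\frac{|Q[I_{n-1},[n]\setminus\{k\}]|}{|Q[I_{n-1},[n-1]]|},\qquad|(R^{-1})_{kn}|=\frac{|Q[I_k,[k-1]\cup\{n\}]|}{|Q[I_k,[k]]|}.$$

Each of these has mean square at most one. Hence the mean of $\|R\|_F^2+\|R^{-1}\|_F^2$ is at most $d(d+1)$, and some outcome has $\|R\|_F\|R^{-1}\|_F\le d(d+1)/2$. □

THEOREM 4.3. *For a nonsingular matrix $A$ and an integer $t\ge0$, the following are equivalent.*

*(a) $t\ge t(A)$.*

*(b) Some bounded method has a recursion (2.3) with $t$ auxiliary vectors.*

*(c) Some quasi-optimal method has rank at most $t$.*

*When they hold, the method in (b) can be chosen so that, with $X$ as in (4.1),*

$$\mathcal C(B(\underline x_0))\le N^2(N+1)^2\,\mathcal C(X)^2,\qquad\forall\,\underline x_0.$$

*Proof:* We have seen that (b) implies (c), and Theorem 3.3(a) shows that (c) implies (a).

Assume (a). We may take $t=t(A)$. Choose $\Phi$ as in Lemma 4.1, and write $\underline r_0=\Phi\underline\xi$. Let $Q$ be an orthonormal ascending basis for the Krylov chain of $\underline\xi$ under $\Lambda+FG^*$, and choose $R$ as in Lemma 4.2. Then $P=\Phi QR$ is an ascending basis for the Krylov chain of $\underline r_0$, and

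$$\mathcal C(P)\le d(d+1)\,\mathcal C(X).$$

By (2.2), the stated bound follows.

If $AP=PH$, then $(\Lambda+FG^*)QR=QRH$. Restrict this equation to the $d$ selected rows, in which $QR$ reduces to the lower triangular matrix $L$. With $\Lambda'$ and $F'$ denoting the corresponding parts of $\Lambda$ and $F$, we obtain

$$H=L^{-1}\Lambda'L+(L^{-1}F')(G^*QR).$$

The first term is lower triangular. Hence $H_{kn}=\underline\gamma_k^T\underline\beta_n$ for $k<n$, where $\underline\gamma_k^T$ is row $k$ of $L^{-1}F'$ and $\underline\beta_n$ is column $n$ of $G^*QR$. This is (2.3) with $\Gamma_n=I$. □

In particular, a bounded method with a two-term recursion exists exactly when $A$ is diagonalizable. One auxiliary vector suffices exactly when no eigenvalue has both a block of order at least four and a second block of order at least two.

The construction uses the Jordan form, so Theorem 4.3 is an existence result. The methods of the next section require only products with $A$ and $A^*$.

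## 5. Single recursions.

**5.1. Lanczos methods with several left starting vectors.** Fix an integer $p\ge0$, and let $Y_n$ be given by (2.5). Consider the projection method

$$\underline x_n-\underline x_0\in\mathcal K_n,\qquad Y_n^*A^p\underline e_n=\underline 0.\tag{5.1}$$

For $s=1$ and $p\ge1$, this is the method BCG($p$) of [BaMa94]. For $p=1$, it is the method with multiple left starting vectors of Yeung and Chan [YeCh99].

Let $Q$ be an ascending basis of a chain $\mathcal U$ of length $d$. We call $W$ *regular* for $\mathcal U$ if all leading principal minors of $Y_d^*A^pQ$ are nonzero. In that case, LU factorization gives an ascending basis $V$, with unit columns, such that

$$L=Y_d^*A^pV\quad\text{is nonsingular and lower triangular.}$$

This basis is unique up to scalars of modulus one. Define $\chi(\mathcal U,W)=\mathcal C(V)$, and set $\chi=\infty$ if $W$ is not regular. The regular pairs form an open set, on which $\chi$ is continuous.

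Suppose that $\mathcal U$ is the Krylov chain of $\underline r_0$ and that $W$ is regular. Then (5.1) does not break down. Its iterates are (2.1) with $P=V$, so it has a metric with

$$\mathcal C(B)=\chi(\mathcal U,W)^2.$$

If $AV=VH$, then $(LH)_{kn}=\underline y_{k+s}^*A^p\underline v_n=0$ for $k+s<n$. Forward substitution gives $H_{kn}=0$ for the same indices. Thus the method has an $(s+2)$-term recursion.

THEOREM 5.1. *Let $A$ be nonsingular and $s\ge s(A)$. The matrices $W$ below may be taken real or complex.*

*(a) For almost every list $W_1,\dots,W_N$, there is a $K$ such that, for each $\underline x_0$, at least one $W_i$ makes (5.1) run without breakdown and with $\mathcal C(B)\le K$. No list of fewer than $N$ matrices has this property.*

*(b) Let $W$ be drawn from a fixed probability density. For every $\eta>0$ there is a $K$ such that, for each $\underline x_0$, with probability at least $1-\eta$, (5.1) runs without breakdown and with $\mathcal C(B)\le K$.*

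*Proof:* It suffices to treat each $d\le N$ separately. Let $\mathcal U\in\mathcal X_d$. Apply Lemmas 2.1 and 2.2 to the subspaces $A^p\mathcal U_n\subset\mathcal U_d$. They show that the $W$ which are not regular for $\mathcal U$ are the zeros of a nonzero polynomial in $\bar W$. Such a set has measure zero, among real as well as complex matrices.

For (b), consider the sets

$$\mathcal O_K=\{\mathcal U\in\mathcal X_d:\ \operatorname{Prob}(\chi(\mathcal U,W)^2<K)>1-\eta\}.$$

They are open, by Fatou's lemma. They increase with $K$ and cover the compact set $\mathcal X_d$. Hence one of them equals $\mathcal X_d$.

For (a), note that the Krylov chains of length $d$ are the image, under a regular map, of a locally closed subset of the projective space of dimension $N-1$. Their closure $\mathcal X_d$ is therefore an algebraic set of dimension at most $N-1$ (see [Mu76]).

Consider the algebraic set of tuples $(\mathcal U,\bar W_1,\dots,\bar W_N)$ such that no $W_i$ is regular for $\mathcal U$. Its fiber over each $\mathcal U$ has dimension at most $N(Ns-1)$. Its total dimension is thus at most

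$$(N-1)+N(Ns-1)=N^2s-1.$$

Its projection onto the space of lists, which has dimension $N^2s$, lies in a proper algebraic subset. For any list outside that subset, the open sets $\{\mathcal U:\min_i\chi(\mathcal U,W_i)^2<K\}$ cover $\mathcal X_d$, and compactness again gives a single $K$.

Finally, for a list of fewer than $N$ matrices, choose $\underline r_0\ne\underline 0$ so that $A^p\underline r_0$ is orthogonal to the first column of each. Then (5.1) breaks down at the first step for every member of the list. □

COROLLARY 5.2. *The least number of terms in the recursion of a bounded method is $s(A)+1$ or $s(A)+2$. The same holds for quasi-optimal methods. Both possibilities occur for every value of $s(A)$.*

*Proof:* The bounds follow from Theorems 3.3(b) and 5.1. Now let $A$ have a single eigenvalue. If its blocks have orders $m,m-1,\dots,1$, then $d\le m$ for every $\underline r_0$, and $B=I$ gives an $(m+1)$-term recursion. If they have orders $m+1,m-1,m-2,\dots,1$, then $m+2$ terms are needed, by Theorem 3.3(b). In both cases $s(A)=m$. □

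**5.2. The BCG and QMR methods.** When $s=1$, the matrix $V$ above consists of the normalized right Lanczos vectors. The metrics found in [BaMa94] are, on $\mathcal K_d$,

$$B_{\mathrm{BCG}}=V^{-*}\Omega V^{-1},\qquad B_{\mathrm{QMR}}=A^*V^{-*}V^{-1}A,\tag{5.2}$$

where $\Omega$ is any positive diagonal matrix. Changing $p$ is equivalent to multiplying $\underline w_0$ by a power of $A^*$. The next theorem therefore holds for all BCG($p$), $p\ge1$, and all QMR($p$), $p\ge0$.

THEOREM 5.3. *For a nonsingular matrix $A$, the following are equivalent. In (b)–(d), the choices may depend on $\underline x_0$ and must avoid breakdown.*

*(a) Either every defective eigenvalue has a single Jordan block, or only one eigenvalue is defective and its largest block has order two.*

*(b) For some choice of $\underline w_0$, $\mathcal C(V)$ is bounded uniformly in $\underline x_0$.*

*(c) For some choice of $\underline w_0$ and $\Omega$, $B_{\mathrm{BCG}}$ satisfies (1.2).*

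*(d) For some choice of $\underline w_0$, $B_{\mathrm{QMR}}$ satisfies (1.2).*

*(e) Some quasi-optimal method has a three-term recursion.*

*Proof:* Since $\mathcal C(B_{\mathrm{QMR}})^{1/2}$ and $\mathcal C(V)$ differ by at most a factor $\mathcal C(A)$, statements (b) and (d) are equivalent. Clearly (b) implies (c), and (c) implies (e).

Assume (e), and suppose that some defective eigenvalue $\mu$ has more than one block. By Theorem 3.3(b), $\mu$ has no block of order three or more. By Theorem 3.3(c), no other eigenvalue is defective. Thus (a) holds.

It remains to show that (a) implies (b). Otherwise, there is a sequence of initial residuals along which $\inf_{\underline w_0}\chi$ tends to infinity. Passing to a subsequence, we may assume that their Krylov chains converge to some $\mathcal U\in\mathcal X_d$.

Suppose first that every eigenvalue has geometric multiplicity one on $\mathcal U_d$. Then Lemma 2.2 gives a vector that is regular for $\mathcal U$, and the continuity of $\chi$ yields a contradiction. By Lemma 2.1, this settles the first alternative in (a), which says that $s(A)=1$.

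In the remaining case, $\mu$ is the only defective eigenvalue. The component of $\mathcal K_d$ in its generalized eigenspace has dimension at most two, and the other components have dimension at most one. Choose an orthonormal Schur basis in each component. Along a subsequence, we obtain bases $\Phi_k$ of $\mathcal K_d$ that converge to a matrix of full rank and satisfy

$$A\Phi_k=\Phi_kT_k,\qquad T_k=\begin{bmatrix}\mu&h_k\\0&\mu\end{bmatrix}\oplus\operatorname{diag}(\lambda_3,\dots,\lambda_d),$$

where $\mu,\lambda_3,\dots,\lambda_d$ are distinct. The block of order two is present, and $h_k\to0$, because the limit has a multiple eigenspace. Also $h_k\ne0$, because $\mathcal K_d$ is a Krylov subspace. Let $T=\lim T_k$.

We now work in these coordinates, and again call the limit chain $\mathcal U$. The left subspaces become $\mathcal K_n(\underline f,T_k^*)$, where $\underline f=\Phi_k^*(A^*)^p\underline w_0$ can be any vector. Call an $n$-dimensional subspace *dual* to $\mathcal U_n$ if no nonzero vector in $\mathcal U_n$ is orthogonal to it. By continuity of the LU factorization, it suffices to find

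- a chain $\mathcal F$ with each $\mathcal F_n$ dual to $\mathcal U_n$, and
- vectors $\underline f_k$ whose Krylov chains under $T_k^*$ converge to $\mathcal F$.

Let $m$ be the least index for which the first two coordinates map $\mathcal U_m$ onto $\mathbb C^2$. They map $\mathcal U_{m-1}$ onto a line. Their kernels in $\mathcal U_{m-1}$ and in $\mathcal U_m$ are thus the same subspace, $\mathcal N$, of dimension $m-2$.

Choose $\underline g\in\mathrm{sp}\{\underline\epsilon_1,\underline\epsilon_2\}$ that has a nonzero first entry and is not orthogonal to this line. Renumber the other coordinates so that those numbered $3,\dots,m$ are independent on $\mathcal N$. Then

$$\mathcal F_{m-1}=\mathrm{sp}\{\underline g,\underline\epsilon_3,\dots,\underline\epsilon_m\},\qquad\mathcal F_m=\mathrm{sp}\{\underline\epsilon_1,\dots,\underline\epsilon_m\}$$

are dual to $\mathcal U_{m-1}$ and $\mathcal U_m$.

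For $n>m$, the vectors of $\mathcal U_n$ orthogonal to $\mathcal F_{n-1}$ form a line. After renumbering the unused coordinates, the $n$th coordinate does not vanish on this line. We take $\mathcal F_n=\mathrm{sp}\{\underline\epsilon_1,\dots,\underline\epsilon_n\}$.

The subspace $\mathcal F_{m-1}$ is invariant under $T^*$, which has distinct eigenvalues there. Apply Lemma 2.2 to the adjoint of this restriction and to the orthogonal projections of $\mathcal U_1,\dots,\mathcal U_{m-1}$ onto $\mathcal F_{m-1}$. We obtain $\underline f\in\mathcal F_{m-1}$ such that $\mathcal F_n=\mathcal K_n(\underline f,T^*)$ is dual to $\mathcal U_n$ for every $n\le m-1$.

This vector has a nonzero component along each of $\underline g,\underline\epsilon_3,\dots,\underline\epsilon_m$. Since $h_k\ne0$ and the first entry of $\underline g$ is nonzero, it follows that

$$\mathcal K_m(\underline f,T_k^*)=\mathcal F_m\quad\forall k,\qquad\mathcal K_n(\underline f,T_k^*)\to\mathcal F_n\quad(n<m).$$

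Finally, for each fixed $k$, add to $\underline f$ small nonzero multiples of $\underline\epsilon_{m+1},\dots,\underline\epsilon_d$, one at a time. Adding a multiple of $\underline\epsilon_n$ makes the $n$th Krylov subspace equal to $\mathcal F_n$, and moves the earlier ones as little as we wish. This produces the required vectors $\underline f_k$. □

Every matrix of order at most three satisfies (a), so the example (3.2) has the least possible order. That example has $t(A)=1$. Thus a single auxiliary vector succeeds there, although every three-term recursion fails.

For QMR, Theorem 5.3 concerns the metric in (5.2). Under a stronger hypothesis, we can also rule out all other metrics for QMR.

COROLLARY 5.4. *If $t(A)\ge3$, then no choice of $\underline w_0$ as a function of $\underline x_0$ makes QMR($p$) quasi-optimal.*

*Proof:* Let $AV=VH$, with $H$ tridiagonal, and let $H=QR$ be a QR factorization. The QMR direction vectors are the columns of $P=VR^{-1}$ [FrNa91], and $AP=P(Q^*HQ)$.

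Split $Q=[Q_1,Q_2]$ after column $n$. Since $Q$ is upper Hessenberg, the columns of both $Q_1$ and $H^*Q_1$ lie in the span of the first $n+2$ canonical vectors. The matrix $Q_2^*$ annihilates an $n$-dimensional subspace of this span. Hence $Q_1^*HQ_2$ has rank at most two, and Theorem 3.3(a) applies. □

## 6. Conclusion.

For a fixed matrix, we have related the existence of a uniformly conditioned variable metric to the orders of the Jordan blocks. A multiple recursion needs exactly $t(A)$ auxiliary vectors, and a single recursion needs $s(A)+1$ or $s(A)+2$ terms. With fewer, the error itself exceeds the optimal error by an unbounded factor as the initial guess varies.

For BCG, and for QMR with its standard metric, Theorem 5.3 lists all matrices for which some choice of left starting vector gives the bound sought in [BaMa94]. They include all diagonalizable matrices and all matrices with one Jordan block per eigenvalue. For both classes, almost any fixed list of $N$ left starting vectors serves for all initial guesses.

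Two questions remain. The choice between $s(A)+1$ and $s(A)+2$ terms is not determined here when $s(A)\ge3$ and every eigenvalue attaining $s(A)$ has largest block of order exactly $s(A)$. Also, the constants in Section 5 come from compactness, and it would be useful to have explicit estimates like the one in Theorem 4.3.

## REFERENCES

[BaMa94] T. Barth and T. Manteuffel, *Variable Metric Conjugate Gradient Methods*, 1994.

[BaMa00] T. Barth and T. Manteuffel, *Multiple Recursion Conjugate Gradient Algorithms Part I: Sufficient Conditions*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 768–796.

[DPRV19] G. M. Del Corso, F. Poloni, L. Robol and R. Vandebril, *When Is a Matrix Unitary or Hermitian Plus Low Rank?*, Numer. Linear Algebra Appl., 26 (2019), e2266.

[DPS92] F. De Mari, C. Procesi and M. A. Shayman, *Hessenberg Varieties*, Trans. Amer. Math. Soc., 332 (1992), pp. 529–534.

[EiGo99] Y. Eidelman and I. Gohberg, *On a New Class of Structured Matrices*, Integral Equations Operator Theory, 34 (1999), pp. 293–324.

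[FaMa84] V. Faber and T. Manteuffel, *Necessary and Sufficient Conditions for the Existence of a Conjugate Gradient Method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[FrNa91] R. W. Freund and N. M. Nachtigal, *QMR: a Quasi-Minimal Residual Method for Non-Hermitian Linear Systems*, Numer. Math., 60 (1991), pp. 315–339.

[Gr98] A. Greenbaum, *On the Role of the Left Starting Vector in the Two-Sided Lanczos Algorithm and Nonsymmetric Linear System Solvers*, in Numerical Analysis 1997, Longman, Harlow, 1998.

[Jo92] W. Joubert, *Lanczos Methods for the Solution of Nonsymmetric Systems of Linear Equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

[LiSt08] J. Liesen and Z. Strakoš, *On Optimal Short Recurrences for Generating Orthogonal Krylov Subspace Bases*, SIAM Rev., 50 (2008), pp. 485–503.

[Ly03] R. Lyons, *Determinantal Probability Measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.

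[Mu76] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*, Springer, Berlin, 1976.

[Ro70] H. H. Rosenbrock, *State-Space and Multivariable Theory*, Nelson, London, 1970.

[ShUr26] R. Shah and J. Urschel, *Entry Growth in Gaussian Elimination*, arXiv:2608.19189, 2026.

[YeCh99] M.-C. Yeung and T. F. Chan, *ML(k)BiCGSTAB: A BiCGSTAB Variant Based on Multiple Lanczos Starting Vectors*, SIAM J. Sci. Comput., 21 (1999), pp. 1263–1290.
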